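# Oblique Random Projections without Contraction: Off-Policy Residual Bounds for Compressive Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressive reinforcement learning solves the least-squares Bellman equations $A\theta=b$ after projecting the features onto $d$ random directions. Off-policy, $A$ can be any matrix, and the fixed point in a given subspace can be arbitrarily bad. We prove that a Gaussian projection, combined with a small ridge term, removes this instability. For every real $A$ and $b$, and every ridge parameter $\lambda$ exceeding a constant times $\|A\|_*/d$, the compressed solution has residual $O(\sqrt d/\delta)\min_x(\|b-Ax\|+\lambda\|x\|)$ with probability $1-\delta-O(e^{-cd})$. The bound involves no contraction factor, smallest eigenvalue or ambient dimension. For bounded features and a value function realized by a bounded parameter, it gives the rate $d^{-1/2}$, which we show is optimal among all data-independent $d\times d$ oblique projections. It also gives a residual of order $n^{-1/4}$ from $n$ transitions collected by any behavior policy. The same ridge without the projection can produce an exponentially large residual, and the projection without the ridge can fail at every even $d$. For consistent systems, we show that comparing two consecutive dimensions repairs the latter failure.

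## 1 Introduction

Random projections reduce a large set of $D$ features to $d$ random combinations, in which policy evaluation is cheap. Ghavamzadeh et al. [10] analyzed least-squares temporal difference learning (LSTD) in such a space, and Li et al. [15] added eligibility traces. Both analyses are on-policy. They rely on the projected Bellman operator being a contraction in every subspace.

Liu and Mahadevan [16] proposed to replace contraction by the geometry of oblique projections [22], which covers fixed point (FP), Bellman residual (BR) and hybrid methods [12]. Their bound contains the norm of the oblique projector. This factor depends on the random subspace, and they do not estimate it. It therefore remained unclear whether an oblique projection onto a random subspace is stable when no contraction is available.

There are reasons to expect that it is not. Off-policy, a small approximation error can be amplified without limit by the FP solution [3, 13], and compression always creates approximation error. Ridge regularization does not cure the problem [17]. Guarantees for off-policy LSTD accordingly involve the inverse of the population or empirical system [2, 19]. Such dependence can be avoided by replacing the fixed point equation with an optimization problem over all $D$ features [4, 9].

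The relevant random matrix results also stop short of this setting. For positive semidefinite matrices, compression acts asymptotically like a ridge term [14]. For indefinite matrices it can be unstable [18]. Aizenman et al. [1] bound the inverse of a *symmetric* matrix under symmetric Gaussian noise. Shah [23] bounds the smallest singular value of a *complex* random compression, with a factor growing in $D$, and observes that skew-symmetric matrices obstruct the argument over the reals.

In this paper we prove stability for all real matrices. Our main result, Theorem 1, says that with a ridge term at least of order $\|A\|_*/d$, the residual of the compressed solution is within a factor $O(\sqrt d)$ of the best norm-penalized residual in the full space. Theorem 2 deduces an off-policy finite-sample bound for bounded features. It covers FP, and it covers BR and hybrid methods when two successor samples are available. Theorem 3 removes the ridge term for consistent systems by comparing two consecutive dimensions, with rate $d^{-1/4}$ for every $d$ and $d^{-1/2}$ for most $d$. Theorem 4 shows that no data-independent $d\times d$ oblique projection improves on $d^{-1/2}$. All of these bounds concern the residual $\|b-A\hat\theta\|$, which controls the error in the estimated return under realizability and coverage.

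Section 2 fixes the setting. Section 3 proves the central estimate on oblique random projections, and Section 4 treats sampling. Section 5 gives the error bounds. Section 6 contains the lower bound and examples, and Section 7 concludes.

## 2 Approximate Solutions from Off-Policy Data

Fix a target policy in a finite Markov decision process (MDP), with transition matrix $P$, expected rewards $R$, discount $\gamma<1$ and value function $v=(I-\gamma P)^{-1}R$. States may stand for state-action pairs. The rows of $\Phi$ are feature vectors $\phi(s)\in\mathbb R^D$. Let $\xi$ be an arbitrary distribution on states and $\Xi=\operatorname{diag}(\xi)$. The oblique projection equations [16, 22] are $A\theta=b$, where

$$A=X^\top(I-\gamma P)\Phi,\qquad b=X^\top R,\qquad X=\Xi(I-\beta\gamma P)\Phi,\qquad 0\le\beta\le1. \tag{1}$$

The choices $\beta=0$ and $\beta=1$ give FP and BR.

For FP, the *residual* $\|b-A\theta\|$ is the norm of the expected temporal difference update [24]. Its relation to return estimation is standard [2, 25]. Suppose that $v=\Phi\theta^*$, so that $b=A\theta^*$, and that the mean initial feature vector is $\phi_0=A^\top u$. Then

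$$|\phi_0^\top\theta-\phi_0^\top\theta^*|\le\|u\|\,\|b-A\theta\|. \tag{2}$$

For FP, one may take $u=u_0/(1-\gamma)$ whenever the normalized discounted occupancy has density $\Phi u_0$ with respect to $\xi$.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean or operator norm, the Frobenius norm and the nuclear norm. Singular values $\sigma_i(A)$ are in decreasing order. The letters $K$ and $c$ denote positive absolute constants that may change between occurrences. The symbols $O(\cdot)$ and $\asymp$ in proofs hide absolute constants.

## 3 Oblique Random Projection

In this section $A\in\mathbb R^{D\times D}$ and $b\in\mathbb R^D$ are arbitrary. Let $G$ be a $D\times d$ matrix of independent standard Gaussians, and put $C=G^\top/\sqrt d$.

**Definition 1:** The *compressed solution* with ridge parameter $\lambda>0$ is $\hat\theta=C^\top w$, where

$$(CAC^\top+\lambda I)w=Cb. \tag{3}$$

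It exists almost surely, since the determinant is a nonzero polynomial in $C$. We also define

$$\tau_d(A)=\sum_{i>d/32}\sigma_i(A)\le\|A\|_*,\qquad E_\lambda(A,b)=\min_x\big(\|b-Ax\|+\lambda\|x\|\big).$$

**Lemma 1** [8, 11]: For a fixed matrix $S$, we have $\|SG\|\le\|S\|_F+2\sqrt d\,\|S\|$ with probability at least $1-e^{-d/2}$. For a fixed subspace $V$ of dimension at most $d/4$, with probability at least $1-2e^{-d/32}$,

$$\tfrac14\sqrt d\,\|y\|\le\|G^\top y\|\le2\sqrt d\,\|y\|\qquad\text{for all }y\in V. \tag{4}$$

**Lemma 2:** Let $d\ge16$ and $\tau=\tau_d(A)$. Any two given vectors lie in a subspace $V$ of dimension $\ell\le d/4$ with the following properties. Let $\Pi$ be the orthogonal projector onto $V$, and write

$$A=\Pi A\Pi+A_1+A_2,\qquad A_1=(I-\Pi)A\Pi,\qquad A_2=A(I-\Pi).$$

Then $\|A_i\|\le32\tau/d$. The event $\mathcal E$ on which (4) holds and

$$\|G^\top A_iG\|\le K\tau,\qquad \|A_iG\|+\|G^\top A_i\|\le K\tau/\sqrt d\qquad(i=1,2)$$

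has probability at least $1-6e^{-d/32}$. On $\mathcal E$, for every $b\in V$ and $w\in\mathbb R^d$, the vector $y=b-AC^\top w$ satisfies

$$\|y\|\le K\big(\|Cy\|+\tau\|w\|/d\big). \tag{5}$$

**Proof:** Let $V$ be spanned by the two vectors and the leading $k=\lfloor d/16\rfloor$ left and right singular vectors of $A$. Then $\|A_i\|_*\le\tau$ and $\|A_i\|\le\sigma_{k+1}(A)\le32\tau/d$.

The singular value decomposition gives $A_i=S_1^\top S_2$ with $\|S_j\|^2=\|A_i\|$ and $\|S_j\|_F^2=\|A_i\|_*$. By Lemma 1, $\|S_jG\|\le13\sqrt\tau$ except with probability $e^{-d/2}$. A union bound proves the claim about $\mathcal E$.

Finally, put $y_2=(A_1+A_2)C^\top w$. On $\mathcal E$, both $\|y_2\|$ and $\|Cy_2\|$ are at most $K\tau\|w\|/d$. Since $y+y_2\in V$, (4) gives $\|y+y_2\|\le4\|C(y+y_2)\|$, and (5) follows. ∎

For the compressed solution, $Cy=\lambda w$. Thus (5) reduces the error analysis to a bound on the weights.

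**Proposition 1:** There is an absolute constant $K_0$ such that, if $\lambda>0$, $\lambda\ge K_0\tau_d(A)/d$ and $0<\delta\le1$, then

$$\Pr\Big(\lambda\|w\|>\frac{\sqrt d}{\delta}\,E_\lambda(A,b)\Big)\le K\delta+Ke^{-cd}.$$

The proof uses a change of variables of Kac–Rice type [5] to fix the direction of $w$. We then find curves of projections along which this direction stays constant while $1/\|w\|$ varies. Along each curve the projection changes by a matrix of rank at most two, so the Jacobian is a rational function of bounded degree. This prevents probability from accumulating near $1/\|w\|=0$.

**Proof:** We may assume $b\ne0$. After rescaling, $\lambda=1$ and $b=Ax+b_0$ with $\|x\|+\|b_0\|=E_1(A,b)=1$. Put $\epsilon=1/K_0$, a small constant to be fixed in step (iii), so that $\tau\le\epsilon d$. We may assume $d\ge\max(16,\epsilon^{-2})$, since the term $Ke^{-cd}$ covers smaller $d$. Apply Lemma 2 with the vectors $x$ and $b_0$.

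Let $B=G^\top AG+dI$ and $\omega=w/\sqrt d$, so that $B\omega=G^\top b$. It suffices to prove

$$\Pr(\mathcal E,\ \|\omega\|>1/\delta)\le K\delta. \tag{6}$$

*(i) Fixing the direction of the solution.* Let $g$ be the first column of $G$, and define

$$F(t,G)=tG^\top b-Be_1,\qquad J(G)=\det[\,G^\top b,\ Be_2,\dots,Be_d\,].$$

On the set $\mathcal M=\{F=0,\ t\ne0,\ J\ne0\}$ we have $\det B=tJ$ and $\omega=e_1/t$.

Write $\boldsymbol\delta(F)$ for the coarea measure on a regular level set. It is computed by eliminating any $d$ variables with nonzero partial Jacobian and dividing by the absolute value of that Jacobian. We claim that every measurable $\varphi\ge0$ that is invariant under $G\mapsto GO$, for orthogonal $O$, satisfies

$$\mathbb E\varphi(G)=\int_{\mathcal M}\varphi\,d\nu,\qquad d\nu\propto e^{-\|G\|_F^2/2}\,|J|\,\boldsymbol\delta(F)\,dt\,dG, \tag{7}$$

where $\nu$ is a probability measure.

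Indeed, the solution $\omega$ is almost surely unique and nonzero, so

$$\mathbb E\varphi\propto\int\varphi(G)\,e^{-\|G\|_F^2/2}\,|\det B|\,\boldsymbol\delta(G^\top b-B\omega)\,d\omega\,dG.$$

Write $\omega=Oe_1/t$ with $t>0$, choosing $O$ locally smoothly as a function of the direction of $\omega$. Substitute $GO^\top$ for $G$. The constraint becomes $OF/t=0$, which also shows that $\mathcal M$ is a regular level set.

The factor $|\det B|$ contributes $t|J|$, the constraint contributes $t^d\boldsymbol\delta(F)$, and $d\omega$ contributes $t^{-d-1}dt$ times surface measure on the sphere. The powers of $t$ cancel and the sphere integrates out. The symmetry $(t,g)\mapsto(-t,-g)$ extends the formula to both signs of $t$. This proves (7).

The event in (6) is invariant, so we must show that $\nu(\mathcal E,\ |t|<\delta)\le K\delta$.

*(ii) Dividing $\mathcal M$ into curves.* Write $g=tx-z+g_\perp$ with $z\in V$ and $g_\perp\in V^\perp$. Put

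$$y=tb-Ag=Az+tb_0-A_2g_\perp .$$

The equation $F=0$ says that $G^\top y=d\,e_1$.

Where $\Pi Az\ne0$, write $z=\rho\zeta$ with $\rho>0$ and $\|\zeta\|=1$, and set $a=\Pi A\zeta/\|\Pi A\zeta\|$. Split the last $d-1$ columns of $G$ as $H+ah^\top$, with $a^\top H=0$. Then $F=0$ becomes

$$\kappa:=g^\top y-d=0,\qquad (a^\top y)\,h=-H^\top y. \tag{8}$$

For fixed $(\zeta,g_\perp,H)$, the function $\kappa$ is a quadratic polynomial in $(t,\rho)$. Let $\mathcal M_0$ be the part of $\mathcal M$ where $\Pi Az$, $a^\top y$ and $\partial_\rho\kappa$ are all nonzero. A *fibre* is the subset of $\mathcal M_0$ with a given value of $(\zeta,g_\perp,H)$.

Eliminating $(\rho,h)$ from (8) has Jacobian $(\partial_\rho\kappa)(a^\top y)^{d-1}$. Hence $\nu$ restricted to $\mathcal M_0$ is a mixture of measures on the fibres. Each has density $|J|e^U$ with respect to $|dt|$, where

$$e^U=\frac{\rho^{\ell-1}}{|a^\top y|^{d-1}\,|\partial_\rho\kappa|}\exp\Big(-\tfrac12\|tx-z\|^2-\tfrac12\|h\|^2\Big). \tag{9}$$

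Call a point of $\mathcal M$ *good* if $G\in\mathcal E$ and $|t|\le1$. We show that each good point lies in $\mathcal M_0$, and that the density there is at most $K$ times the total mass of its fibre.

*(iii) Estimates at a good point.* By (4), $\|z\|\le3\sqrt d$. Put $p=\Pi Az$. Then

$$Az=p+A_1z,\qquad y=p+A_1z+tb_0-A_2g.$$

By Lemma 2, each of $A_1z$, $tb_0$ and $A_2g$ has norm $O(\epsilon\sqrt d)$, and its image under $G^\top$ has norm $O(\epsilon d)$. Since $G^\top y=d\,e_1$, it follows that

$$\|G^\top p-d\,e_1\|=O(\epsilon d).$$

As $p\in V$, for small $\epsilon$ inequality (4) gives $\|p\|\asymp\sqrt d$. Hence $a^\top y\asymp\sqrt d$. Moreover, $g^\top p$ and $-z^\top p=g^\top p-tx^\top p$ both equal $d(1+O(\epsilon))$. We now fix $\epsilon$ small enough that these estimates hold and

$$g^\top Az,\quad -z^\top y,\quad -z^\top Az\quad\text{all lie in }[d/2,\,2d]. \tag{10}$$

*(iv) An arc through the good point.* Keep $(\zeta,g_\perp,H)$ fixed, and move to $\tilde t=t+\sqrt d\,\alpha$ and $\tilde\rho=(1+\eta)\rho$. Then

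$$\tilde g=g+\sqrt d\,\alpha x-\eta z,\qquad \tilde y=y+\sqrt d\,\alpha b_0+\eta Az.$$

Consequently

$$\tilde\kappa/d=k_1\alpha+k_2\eta+k_3\alpha^2+k_4\alpha\eta+k_5\eta^2.$$

All five coefficients are $O(1)$. By (10),

$$k_2=(g^\top Az-z^\top y)/d\in[1,4],\qquad k_5=-z^\top Az/d\in[\tfrac12,2].$$

In particular, the good point belongs to $\mathcal M_0$.

With $\psi_0=k_2/k_5$, substitution shows that $\tilde\kappa=0$ along the curve

$$\alpha=u\,\psi(u),\qquad \eta=\psi(u)-\psi_0,\qquad \psi(u)=\frac{k_2+(k_4\psi_0-k_1)u}{k_5+k_4u+k_3u^2}.$$

The good point corresponds to $u=0$. For $|u|\le c$, the first two derivatives of $\alpha$ and $\eta$ are $O(1)$, and $\alpha'(u)\asymp1$. Define $\tilde h$ by (8), and let $\tilde G$ be the resulting matrix.

The three quantities

$$(\tilde tx-\tilde z)/\sqrt d,\qquad a^\top\tilde y/\sqrt d,\qquad H^\top\tilde y/d$$

are affine in $(\alpha,\eta)$, with coefficients of norm $O(1)$. For the last one, note that $\|h\|\le2\sqrt d$ because $a\in V$. Therefore $\|H^\top r\|\le\|G^\top r\|+2\sqrt d\,\|r\|=O(d)$ for each $r\in\{y,\ \sqrt d\,b_0,\ Az\}$.

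After decreasing $c$, each of $1+\eta$, $a^\top\tilde y/\sqrt d$ and $k_2+k_4\alpha+2k_5\eta$ is of order one for $|u|\le c$. Formula (9) and $\ell\le d$ now give $|U''(u)|\le Kd$ on this range.

Let $I$ be an interval of length $c/\sqrt d$ with one endpoint at $0$, on a side where $uU'(0)\ge0$. By Taylor's theorem,

$$U(u)\ge U(0)-K\qquad(u\in I). \tag{11}$$

*(v) The Jacobian along the arc.* The matrix $\tilde G-G$ has rank at most two. Hence $B$ changes by rank at most four, and the matrix defining $J$ changes by rank at most five. Expanding the determinant, $J(\tilde G)$ is a linear combination of minors of order at most five of this change, with coefficients independent of $u$.

Put $q_1=k_5+k_4u+k_3u^2$ and $q_2=q_1\,a^\top\tilde y/\sqrt d$. Both are polynomials in $u$, and both are of order one on $I$. The entries of $q_1q_2(\tilde G-G)$ are polynomials of absolutely bounded degree. The same is therefore true of $(q_1q_2)^{10}J(\tilde G)$.

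For polynomials of bounded degree, the supremum of the absolute value on an interval is at most a constant times its average. This follows from equivalence of norms after rescaling the interval. Thus

$$\int_I|J(\tilde G)|\,du\ge c\,|I|\,|J(G)|. \tag{12}$$

The arc lies in the fibre, apart from finitely many points where $\tilde t=0$ or $J=0$. Also $|d\tilde t/du|\asymp\sqrt d$. By (11) and (12), the mass of the fibre is at least $c\,|J(G)|e^{U(0)}$, as claimed in step (ii).

Finally, a fibre has at most two points with a given value of $t$, because $\kappa$ is quadratic in $\rho$ and $\partial_\rho\kappa\ne0$. Its good points with $|t|<\delta$ therefore carry at most a fraction $K\delta$ of its mass. Integrating over the fibres proves (6). ∎

**Remark:** Under the same condition on $\lambda$,

$$\Pr\big(\|(CAC^\top+\lambda I)^{-1}\|_F>d/(\delta\lambda)\big)\le K\delta+Ke^{-cd}.$$

The deduction follows [1, 21]. Append a zero row and column to $A$, and let $b$ be the new coordinate vector. Then $E_\lambda\le1$, and $Cb\sim N(0,I/d)$ is independent of $CAC^\top$. By the Paley–Zygmund inequality, $2\sqrt d\,\|w\|$ exceeds the Frobenius norm above with conditional probability at least $c$.

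## 4 Finite-sample Analysis

**Assumption 1:** Features satisfy $\|\phi(s)\|\le1$, and rewards are bounded by one in absolute value. Given the earlier transitions, the state $s_i$ has an arbitrary conditional law $\xi_i$. Given also $s_i$, the reward $r_i$ and successor $s_i'$ follow the target dynamics. If $\beta>0$, a second, conditionally independent successor $s_i''$ is available.

We take $\xi=\frac1n\sum_i\xi_i$ in (1). For independent identically distributed states, this is the sampling distribution. When states are state-action pairs and the successor action is drawn from the target policy, the FP case covers a single trajectory of any behavior policy, with no mixing condition. For deterministic dynamics, one may take $s_i''=s_i'$.

**Definition 2:** With $z_i=\phi(s_i)-\beta\gamma\phi(s_i'')$, the *empirical system* is

$$\hat A=\frac1n\sum_{i=1}^nz_i\big(\phi(s_i)-\gamma\phi(s_i')\big)^\top,\qquad \hat b=\frac1n\sum_{i=1}^nz_ir_i.$$

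**Proposition 2:** Under Assumption 1, $\|\hat A\|_*\le4$. With probability at least $1-\delta/2$,

$$\max\big(\|\hat A-A\|_F,\ \|\hat b-b\|\big)\le\varepsilon_n:=8\sqrt{2\log(8/\delta)/n}.$$

**Proof:** Each summand of $\hat A$ has rank at most one and norm at most $4$. Both errors are averages of martingale differences of Euclidean norm at most $8$. Pinelis's inequality [20] states that a sum of $n$ Hilbert-space martingale differences of norm at most $L$ has norm exceeding $t$ with probability at most $2\exp(-t^2/(2nL^2))$. Apply it to each error. ∎

> **Algorithm 1: Compressive Off-Policy Evaluation**
>
> **Input:** the transitions, $d$, $\delta$, and a bound $\bar\tau\ge\tau_d(\hat A)$. The value $\bar\tau=4$ is always valid.
>
> **Compute:**
> - Set $\lambda=\max(\varepsilon_n,\ K_0\bar\tau/d)$.
> - Draw $\lceil\log_2(4/\delta)\rceil$ independent projections $C$, independently of the input.
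> - For each of them, solve $(C\hat AC^\top+\lambda I)w=C\hat b$.
>
> **Return:** $\hat\theta=C^\top w$ for the projection with the smallest $\|w\|$.

Each system is formed directly from the compressed features $C\phi$. For $\beta=0$ it is ordinary ridge-regularized LSTD on these features.

## 5 Error Bound Analysis

We begin with the result for arbitrary linear systems.

**Theorem 1:** Let $A\in\mathbb R^{D\times D}$, $b\in\mathbb R^D$ and $0<\delta<1$. Suppose that $\lambda>0$ and $\lambda\ge K_0\tau_d(A)/d$. With probability at least $1-\delta-Ke^{-cd}$, the compressed solution satisfies

$$\|b-A\hat\theta\|+\lambda\|w\|\le\frac{K\sqrt d}{\delta}\,\min_x\big(\|b-Ax\|+\lambda\|x\|\big). \tag{13}$$

In particular, if $\|A\|_*\le1$, $b=Ax$ and $\lambda=K_0/d$, the residual is at most $K\|x\|/(\delta\sqrt d)$.

**Proof:** Apply Lemma 2 with $b\in V$. Since $C(b-A\hat\theta)=\lambda w$, inequality (5) gives

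$$\|b-A\hat\theta\|\le K\lambda\|w\| \tag{14}$$

except with probability $6e^{-d/32}$. Now apply Proposition 1 with $\delta/K$ in place of $\delta$. ∎

The right side of (14) can be observed. This is why Algorithm 1 selects the shortest weight vector.

**Theorem 2:** Under Assumption 1, let $0<\delta<1$ and $d\ge K\log(2/\delta)$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies

$$\|b-A\hat\theta\|\le K\sqrt d\,\min_\theta\Big[\|b-A\theta\|+\Big(\frac{\bar\tau}d+\varepsilon_n\Big)(1+\|\theta\|)\Big]. \tag{15}$$

In particular, suppose $v=\Phi\theta^*$ and $n\ge K\log^3(2/\delta)$. The choices $\bar\tau=4$ and $d=\lceil1/\varepsilon_n\rceil$ give

$$\|b-A\hat\theta\|\le K(1+\|\theta^*\|)\Big(\frac{\log(2/\delta)}n\Big)^{1/4}. \tag{16}$$

**Proof:** Condition on data satisfying Proposition 2. For every $\theta$,

$$E_\lambda(\hat A,\hat b)\le\|b-A\theta\|+2\lambda(1+\|\theta\|).$$

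By Proposition 1, each projection satisfies $\lambda\|w\|\le K\sqrt d\,E_\lambda(\hat A,\hat b)$ with probability at least $1/2$. The selected projection therefore satisfies it with probability at least $1-\delta/4$.

Except with probability $7e^{-d/32}$, a projection satisfies both (14) for the empirical system and $\|(\hat A-A)C^\top\|\le3\varepsilon_n$. The latter bound is Lemma 1. By the condition on $d$, all the projections satisfy both with probability at least $1-\delta/4$. For the selected one,

$$\|b-A\hat\theta\|\le\|\hat b-\hat A\hat\theta\|+\varepsilon_n+3\varepsilon_n\|w\|\le K\lambda\|w\|+\varepsilon_n.$$

This proves (15). Taking $\theta=\theta^*$ gives (16). ∎

**Remark:** The dimension in (16) depends only on $n$ and $\delta$. Multiplying (16) by $\|u\|$ bounds the return error under the coverage condition in (2).

The worst-case rate $n^{-1/4}$ is also that of the on-policy analysis [10]. It is slower than the $n^{-1/2}$ rate of the uncompressed optimization methods [4, 9], but it improves when the features have spectral decay. If all feature vectors lie within $\varepsilon_n$ of a subspace of dimension at most $d/32$, one may take $\bar\tau=4\varepsilon_n$. In the realizable case, (15) is then of order $(1+\|\theta^*\|)\sqrt{d\log(2/\delta)/n}$.

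The algorithms in [10, 16] use no ridge term, and we turn to that case next. Let $b=Ax$, and let $G_j$ consist of the first $j$ of a sequence of independent standard Gaussian columns. Let $N_j$ be the least norm of a solution of

$$G_j^\top AG_j\,\omega=G_j^\top b.$$

Set $N_j=\infty$ if there is no solution, and $N_0=0$. The *paired solution* $\hat\theta_{[d]}$ is $G_j\omega$ for the least-norm solution at whichever $j\in\{d-1,d\}$ has smaller $N_j$.

**Theorem 3:** For each $\delta\in(0,1)$ there is an $M$, depending only on $\delta$, such that the following hold for every $A$ and $x$.

(a) For every $d$, with probability at least $1-\delta-Ke^{-cd}$, the paired solution exists and

$$\|b-A\hat\theta_{[d]}\|\le M\|A\|_*\|x\|\,d^{-1/4}.$$

(b) If $d$ is drawn independently and uniformly from $\{1,\dots,m\}$, then with probability at least $1-\delta-K/m$, the paired solution exists and

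$$\|b-A\hat\theta_{[d]}\|\le M\|A\|_*\|x\|\,d^{-1/2}.$$

The proof conditions on all but one row, as in [1]. Without symmetry, the resulting pivot can be too small. We then enlarge the pivot block, in the spirit of Bunch and Kaufman [6].

**Proof:** Take $\|x\|=1$. By (5), the residual at dimension $j$ is at most $K\|A\|_*N_j/\sqrt j$, except with probability $Ke^{-cj}$. It therefore suffices to bound $\min(N_{d-1},N_d)$.

By padding with zeros, assume that $D$ exceeds every dimension considered. Each $N_j$ is lower semicontinuous in $A$, because limits of bounded solutions are solutions. By Fatou's lemma, it suffices to treat a dense set of $A$. We may thus assume that each $G_j^\top AG_j$, and the matrix $Z^\top AZ$ below, is almost surely invertible. Indeed, their determinants are polynomials in $(A,G)$ that are nonzero at $A=I$.

*(i) A formula for the nested solutions.* Fix $d$ and $G=G_d$. Put

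$$r=G^\top x,\qquad \bar r=(1,r),\qquad Z=[\,x,\ -(I-xx^\top)G\,],\qquad T=(Z^\top AZ)^{-1}.$$

The standard Gaussian vector $r$ is independent of $T$. Let $W$ be the lower right $d\times d$ block of $T$. Let $p$ and $q$ be the last $d$ entries of $T\bar r$ and $T^\top\bar r$. Put $f=\bar r^\top T\bar r$, which equals $\det(G^\top AG)/\det(Z^\top AZ)$ and so is nonzero.

Let $\Theta_i$ be the first $i$ columns of an independent $d\times d$ Gaussian matrix. Consider the restricted problem

$$\Theta_i^\top\omega=0,\qquad G^\top A(x-G\omega)\in\operatorname{range}\Theta_i.$$

By rotation invariance, the norms of its solutions for $i=0,\dots,d$ have the same joint law as $(N_{d-i})_i$. We identify the two sequences.

Suppose $\alpha\in\mathbb R$ and $a\in\mathbb R^i$ satisfy $\Theta_i^\top W\Theta_i\,a=\alpha\,\Theta_i^\top p$. If $\Delta=\alpha f-q^\top\Theta_ia$ is nonzero, the solution is

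$$\omega=(\alpha p-W\Theta_ia)/\Delta. \tag{17}$$

To check this, note first that $\Theta_i^\top\omega=0$. The vector $\bar\omega=T(\alpha\bar r-(0,\Theta_ia))/\Delta$ has last entries $\omega$ and satisfies $\bar r^\top\bar\omega=1$. Hence $Z\bar\omega=x-G\omega$. Since $G^\top=[\,r,\ -I\,]Z^\top$, we obtain $G^\top AZ\bar\omega=\Theta_ia/\Delta$. In particular, $N_d=\|p\|/|f|$.

*(ii) Anticoncentration in $r$.* The Carbery–Wright inequality [7] states that a nonzero quadratic polynomial $f$ of a Gaussian vector satisfies $\Pr(|f|\le\epsilon\|f\|_{L^2})\le K\sqrt\epsilon$. Conditionally on $T$ we have $\nabla_rf=p+q$, and

$$\mathbb E\|p+q\|^2\le2\,\mathbb Ef^2,\qquad \|W+W^\top\|_F^2\le2\,\mathbb Ef^2,\qquad \|W\|_F^2\le\mathbb E\|p\|^2.$$

Let $s\ge4$ be an integer and $\mu=|\operatorname{tr}W|$. Apply Carbery–Wright to $f$ and to $\|p\|^2$, together with Markov's inequality. Except with probability $O(s^{-1/4})$,

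$$\|p+q\|\le s|f|,\qquad \mu\le s\sqrt d\,|f|,\qquad \|W\|_F\le s\|p\|. \tag{18}$$

Condition on such a $G$. If $p=0$ then $N_d=0$. Otherwise rescale $T$ so that $\|p\|=1$ and $|f|=1/N_d$.

*(iii) Removing one dimension.* Take $\alpha=\Theta_1^\top W\Theta_1$ and $a=\Theta_1^\top p$. Except with probability $O(1/s)$,

$$1/s\le|a|\le s,\qquad |\alpha|\le\mu+s^2,\qquad \|W\Theta_1\|\le s^2,\qquad |\Theta_1^\top(p+q)|\le s^2|f|.$$

The numerator of (17) has norm at most $\mu+2s^3$, while

$$\Delta=a^2+\alpha f-a\,\Theta_1^\top(p+q)\ge s^{-2}-(\mu+2s^3)/N_d.$$

It follows that

$$\min(N_{d-1},N_d)\le2s^2(\mu+2s^3). \tag{19}$$

If $N_d>d^{1/4}$, then (18) gives $\mu\le sd^{1/4}$. So in either case the minimum is at most $6s^5d^{1/4}$. Taking $s$ large in terms of $\delta$ proves (a).

*(iv) Removing several dimensions.* Call an index $j$ *bad* if $\min(N_{j-1},N_j)>24s^6$. If $d$ is bad and (19) holds, then $\mu>s^4$. So suppose that $\mu>s^4$ and $N_d>24s^6$. Both conditions depend only on $G$. Put

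$$L=\lfloor\mu/s^3\rfloor,\qquad i_0=\lceil L/s\rceil.$$

Since $\mu\le\sqrt d\,\|W\|_F\le s\sqrt d$, we have $s\le L\le d$ and $i_0\le2L/s$. By second moments and the lower tail of a chi-square variable, except with probability $O(1/s)$,

$$\|\Theta_L^\top W\Theta_L-(\operatorname{tr}W)I\|\le s^2L\le\mu/4,\qquad \|W\Theta_L\|\le s^2\sqrt L,$$

$$\|\Theta_L^\top p\|\le s\sqrt L,\qquad \|\Theta_L^\top(p+q)\|\le s^2\sqrt L\,|f|,\qquad \|\Theta_{i_0}^\top p\|^2\ge L/s^3.$$

For $i_0\le i\le L$, take $\alpha=1$ and $a=(\Theta_i^\top W\Theta_i)^{-1}\Theta_i^\top p$. Then

$$\|a\|\le\frac{2s\sqrt L}\mu,\qquad |p^\top\Theta_ia|\ge\frac{\|\Theta_i^\top p\|^2}{2\mu}\ge\frac1{4s^6}.$$

The numerator of (17) has norm at most $3$, and $|\Delta|\ge1/(4s^6)-3|f|\ge1/(8s^6)$. Hence $N_{d-i}\le24s^6$ for all these $i$.

*(v) Counting bad indices.* Call a bad index $d$ *covered* if, for some $1\le L\le d$, at most $2L/s$ indices in $(d-L,d]$ are bad. We have shown that each index is bad and uncovered with probability $O(s^{-1/4})$.

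Take the largest covered index in $\{1,\dots,m\}$, remove its interval, and repeat below it. The resulting intervals are disjoint and contain every covered index. There are thus at most $2m/s$ covered indices. The expected fraction of bad indices is therefore $O(s^{-1/4})$, which proves (b). ∎

## 6 Lower Bound and Examples

Every pair $(A,Ax)$ with $\|A\|_*\le1$ and $\|x\|\le1$ is, up to a factor of $16$, the FP system of a realizable MDP with features and rewards bounded by one. To see this, write $A=\sum_i\sigma_iu_iv_i^\top$ and take $\gamma=1/2$. Give state $i$ mass $\sigma_i$ and feature $u_i/4$, and give its deterministic successor the feature $(u_i-v_i)/2$. All successors lead to an absorbing state with zero features, which carries the remaining mass. With rewards $R=(I-\gamma P)\Phi x$, system (1) equals $(A,Ax)/16$. Lower bounds for matrices are therefore lower bounds for off-policy evaluation.

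The next result allows different trial and test spaces, any distribution for them, and any additive regularizer.

**Theorem 4:** Let $D=400d$. Let $C_1,C_2\in\mathbb R^{d\times D}$ and $\Lambda\in\mathbb R^{d\times d}$ have any joint distribution. There exist $A$ with $\|A\|_*\le1$ and a unit vector $x$ such that, with probability at least $1/2$, the system

$$(C_1AC_2^\top+\Lambda)w=C_1Ax$$

is singular or its solution satisfies $\|Ax-AC_2^\top w\|\ge c/\sqrt d$.

**Proof:** By averaging, it suffices to fix $(C_1,C_2,\Lambda)$ and draw the instance from a law that does not depend on them. Let $\Pi$ project onto a uniformly random subspace of dimension $D/2$. Let $x$ be a uniform unit vector in $\ker\Pi$. Let $u$ be independent and uniform on the sphere of radius $1/2$. Put

$$A=ux^\top+\Pi/D,$$

so that $\|A\|_*\le1$ and $Ax=u$.

With probability at least $0.9$,

$$\|\Pi\theta\|\ge\|\theta\|/12\ \text{ on }\operatorname{range}C_2^\top,\qquad \operatorname{dist}(u,\operatorname{range}\Pi C_2^\top)\ge1/4. \tag{20}$$

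For the first claim, use rotation invariance to fix $\Pi$ and represent a random $d$-dimensional space as the range of a Gaussian matrix $\Gamma$. Then apply (4) to $\Gamma$ and $\Pi\Gamma$, with $D$ and $D/2$ in place of $d$. The second claim follows from Markov's inequality.

The homogeneous system $C_1(\alpha u-\Pi C_2^\top w_0/D)=\Lambda w_0$ has $d$ equations in $d+1$ unknowns. Choose a nonzero solution $(\alpha,w_0)$ as a function of $(u,\Pi)$, and put

$$\theta_0=C_2^\top w_0,\qquad y_0=\alpha u-\Pi\theta_0/D,\qquad \Delta=\alpha+x^\top\theta_0.$$

Then $(C_1AC_2^\top+\Lambda)w_0=\Delta\,C_1u$. If the system is nonsingular, then $\Delta\ne0$, the solution is $w_0/\Delta$, and its residual is $y_0/\Delta$.

By (20), $|\alpha|\le4\|y_0\|$ and $\|\theta_0\|\le12\|\Pi\theta_0\|\le36D\|y_0\|$. Given $(u,\Pi)$, we have $\mathbb E(x^\top\theta_0)^2\le2\|\theta_0\|^2/D$. So with conditional probability at least $3/4$, we have $|\Delta|\le K\sqrt D\,\|y_0\|$, which proves the theorem. ∎

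Three examples explain the remaining features of the bounds. In each of them, zero padding makes $D$ as large as desired.

**Example 1 (ridge without projection):** Let $A=\frac1m\sum_{i=1}^me_ie_{i+1}^\top$ and $b=Ae_{m+1}$. The uncompressed solution $(A+\lambda I)^{-1}b$ has residual $\sum_{j\ge0}(-A/\lambda)^jb$, whose first coordinate has modulus $m^{-1}(m\lambda)^{1-m}$. For $m=1$ this equals one for every $\lambda$. For $\lambda=K_0/d$ and $m=\lfloor d/(2K_0)\rfloor\ge1$, it is at least $2^{m-1}/m$. With the same $\lambda$, Theorem 1 gives the compressed solution a residual of order $d^{-1/2}$. Here the randomness of the projection is what provides stability.

**Example 2 (projection without ridge):** Let $D$ be odd and $x$ a unit vector. Let $S$ be skew-symmetric with kernel spanned by $x$, and take $A=xx^\top+S$ and $b=Ax=x$. For $d<D$ and $r=G^\top x$, the unregularized equation is

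$$G^\top SG\,\omega=(1-r^\top\omega)\,r.$$

For even $d$, the matrix $G^\top SG$ is almost surely invertible, with a skew-symmetric inverse. This forces $r^\top\omega=0$. For odd $d$, it has a null vector that is almost surely not orthogonal to $r$, which forces $r^\top\omega=1$. Thus $x^\top\hat\theta$, whose true value is $1$, alternates between exactly $0$ and exactly $1$. The residual is at least one at every even $d<D$, so Theorem 3 fails for a single dimension.

**Example 3 (the confidence level):** Take $D=1$, $d\ge32$ and $A=b=-\lambda$. Then $\tau_d(A)=0$ and $E_\lambda=\lambda$. The residual has modulus $\lambda/|1-\chi_d^2/d|$, which exceeds $\lambda\sqrt d/\delta$ with probability at least $c\delta$. The factor $1/\delta$ in (13) is therefore necessary for a single projection.

## 7 Summary

We have shown that a Gaussian oblique projection with a ridge term of order $\|A\|_*/d$ is stable for every real linear system. Its worst-case residual on consistent systems has the best order available to any data-independent $d\times d$ oblique projection. For bounded features, this yields off-policy residual bounds for compressive reinforcement learning, and a choice of $d$ that requires no knowledge of the MDP. Without the ridge term there is a parity obstruction, which on consistent systems can be overcome by comparing two consecutive dimensions.

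Three questions remain open. We do not know whether the rate $d^{-1/2}$ in Theorem 3 holds for every pair of consecutive dimensions. Our proofs use rotation invariance, and so do not cover sparse or structured projections. Finally, Theorem 2 requires projections independent of the policy being evaluated, which leaves open the reuse of one projection throughout policy iteration.

## References

[1] M. Aizenman, R. Peled, J. Schenker, M. Shamis, and S. Sodin. Matrix regularizing effects of Gaussian perturbations. *Communications in Contemporary Mathematics*, 19, 2017.

[2] P. Amortila, A. Huang, A. Krishnamurthy, and N. Jiang. A unifying view of coverage in linear off-policy evaluation. In *ICLR*, 2026.

[3] P. Amortila, N. Jiang, and C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. In *ICML*, 2023.

[4] B. Ávila Pires and C. Szepesvári. Statistical linear estimation with penalized estimators: an application to reinforcement learning. In *ICML*, 2012.

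[5] J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[6] J. R. Bunch and L. Kaufman. Some stable methods for calculating inertia and solving symmetric linear systems. *Mathematics of Computation*, 31, 1977.

[7] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8, 2001.

[8] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

[9] M. Geist, B. Scherrer, A. Lazaric, and M. Ghavamzadeh. A Dantzig selector approach to temporal difference learning. In *ICML*, 2012.

[10] M. Ghavamzadeh, A. Lazaric, O.-A. Maillard, and R. Munos. LSTD with random projections. In *NIPS*, 2010.

[11] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 53, 2011.

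[12] J. Johns, M. Petrik, and S. Mahadevan. Hybrid least-squares algorithms for approximate policy evaluation. *Machine Learning*, 76, 2009.

[13] J. Z. Kolter. The fixed points of off-policy TD. In *NIPS*, 2011.

[14] D. LeJeune, P. Patil, H. Javadi, R. G. Baraniuk, and R. J. Tibshirani. Asymptotics of the sketched pseudoinverse. arXiv:2211.03751, 2022.

[15] H. Li, Y. Xia, and W. Zhang. Finite sample analysis of LSTD with random projections and eligibility traces. arXiv:1805.10005, 2018.

[16] B. Liu and S. Mahadevan. Compressive reinforcement learning with oblique random projections. Technical report, University of Massachusetts Amherst, 2011.

[17] G. Manek and J. Z. Kolter. The pitfalls of regularization in off-policy TD learning. In *NeurIPS*, 2022.

[18] Y. Nakatsukasa and T. Park. Randomized low-rank approximation for symmetric indefinite matrices. arXiv:2212.01127, 2022.

[19] J. C. Perdomo, A. Krishnamurthy, P. Bartlett, and S. Kakade. A complete characterization of linear estimators for offline policy evaluation. arXiv:2203.04236, 2022.

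[20] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.

[21] A. Sankar, D. A. Spielman, and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM Journal on Matrix Analysis and Applications*, 28, 2006.

[22] B. Scherrer. Should one compute the temporal difference fix point or minimize the Bellman residual? The unified oblique projection view. In *ICML*, 2010.

[23] R. Shah. The pseudospectrum of random compressions of matrices. arXiv:2501.01418, 2025.

[24] R. S. Sutton, C. Szepesvári, and H. R. Maei. A convergent $O(n)$ algorithm for off-policy temporal-difference learning with linear function approximation. In *NIPS*, 2008.

[25] M. Uehara, J. Huang, and N. Jiang. Minimax weight and Q-function learning for off-policy evaluation. In *ICML*, 2020.
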